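# Perceptron-like Training in Exact Arithmetic is Turing Complete

Claude

*Autonomous unpublished manuscript*

keywords: perceptron cycling theorem, MinOver, Support Vector Machine, piecewise translation, undecidability

***Abstract*—The perceptron cycling theorem and the $\mathcal O(t^{-1})$ analysis of DoubleMinOver both show that a certain weight vector remains bounded. We determine what this vector can do. Every polyhedral piecewise translation of the unit cube is one epoch of the cyclic, bias-free perceptron on a finite training set of the same dimension, and the cube can be made to attract all initial weights. Consequently, in exact arithmetic the perceptron with two weights and data in $\mathbb Z[\sqrt2]$ is Turing complete. With four weights, undecidability holds for every initialization. The averaged perceptron can diverge, on real data even with one weight. On separable integer data in dimension five, predicting the final classifier is PSPACE-complete. DoubleMinOver simulates every piecewise translation of dimension $d\ge2$ on separable data of dimension $d+2$, and its normalized coefficients need not converge. DoubleMaxMinOver simulates counter machines on integer data of growing dimension, and its set of stored patterns need not stabilize. The last two results use degenerate training sets, with all patterns on the margin, and break ties by index.**

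## I. Introduction

On linearly separable data the perceptron [1] stops after finitely many updates [2]. On any finite training set its weights remain bounded, which is the perceptron cycling theorem [3], [4]. For integer data presented in a fixed order, the weights therefore become periodic. For real data, boundedness leaves their behavior open. This matters whenever the result of learning is read from the trajectory, as for the averaged perceptron [5] or the samples produced by herding [6], [7].

The same question arises in maximum margin training. Martinetz, Labusch, and Schneegaß [8] extended the MinOver algorithm [9] to DoubleMinOver. They obtained $\mathcal O(t^{-1})$ convergence by showing that the component $u_t$ of the weight vector perpendicular to the solution remains bounded. In the kernel formulation, the trained machine consists of the numbers $n_i$ of times each pattern was selected. It is stated in [8, Section II-B] that the normalized $n_i$ converge. For DoubleMaxMinOver, which also forgets, [8, Theorem 3] states that the stored set eventually equals the set of support vectors. Both conclusions are correct if the dual solution is unique and positive on all patterns on the margin. Otherwise they depend on the motion of $u_t$.

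Such rules move the weights by a translation which depends on the polyhedral region they are in. Chen and Welling [7] study herding from this point of view, and Harks [10] gives quantitative bounds on greedy dynamics of this kind. We prove a converse: for the cyclic perceptron, *every* piecewise translation of a cube occurs, exactly and without additional dimensions.

The closest earlier work known to us is by Chatziafratis, Roughgarden, and Wang [11]. They encode polynomial-space computations in online gradient descent for a soft margin classifier, using a dimension which grows with the computation. Andrade, Frongillo, and Piliouras [12] prove Turing completeness for the continuous-time replicator dynamics of games. Universal piecewise affine maps of the plane are well known [13], [14], but they stretch and contract, which a perceptron update cannot do. We store counters in irrational rotations instead, an idea taken from the theory of timed automata [15]. Finally, Bolte, Combettes, and Pauwels [16] construct smooth convex functions on which Frank-Wolfe iterates diverge. The coefficients $n_i/t$ of MinOver are Frank-Wolfe iterates with step size $1/t$ [17], so our examples give divergence for a convex quadratic.

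Section II treats the perceptron, Section III DoubleMinOver, and Section IV DoubleMaxMinOver. All results are worst-case constructions in exact arithmetic. None of them affects the convergence of the hyperplane in [8].

## II. The Perceptron Algorithm

Labels are absorbed into the patterns, $z_i=y_ix_i\in\mathbb R^D$, and there is no bias. The training set is an ordered list, in which repetitions are allowed.

**Algorithm 1** One epoch of the cyclic perceptron.

```
for i = 1 to N do
    if wᵀz_i ≤ 0 then w ← w + z_i
end for
```

Notations:

i) The *score* of $z$ is $w^Tz$. A pattern *fires* if it is added to $w$. A list *realizes* a map $G$ on a set $S$ if one pass through the list turns each $w\in S$ into $G(w)$.

ii) A *piecewise translation* is a map $F:Q\to Q$, $Q\subseteq[0,1]^d$, given by a finite binary decision tree. Each inner node carries a test $a^Tx\le c$ with $a\neq0$, and each leaf carries a vector $v$. If $x$ reaches this leaf, then $F(x)=x+v$. The pieces can thus be arbitrary Boolean combinations of finitely many half-spaces.

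iii) The *averaged weight* $\bar w_t$ is the mean of the weight vectors after the first $t$ presentations.

Multiplying all patterns and the initial vector by a positive number rescales the trajectory. We may therefore construct data in $\mathbb Q$ or $\mathbb Q(\sqrt2)$ and clear denominators at the end.

### A. On the dynamics of the perceptron

An update ties the direction of the move to the normal of the test. The next two lemmata remove this restriction by first moving far away and then returning.

**Lemma 1:** Let $S$ be bounded and contained in $\{w: a^Tw\ge0\}$, $a\ne0$. For every $V$, two patterns realize the shift $w\mapsto w+V$ on $S$.

*Proof:* Take $-\mu a$ and $V+\mu a$ with $\mu>0$. The first fires on all of $S$. The second then has the score
$$(w-\mu a)^T(V+\mu a)=-\mu^2\|a\|^2+\mathcal O(\mu),$$
which is negative on $S$ for large $\mu$. ■

**Lemma 2:** Let $S\subseteq\{w:w_1\ge0\}$ be bounded, and let $H$ be a closed or open affine half-space. For all vectors $U,V$, eight patterns realize
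$$w\mapsto w+U+\mathbf 1_H(w)V$$
on $S$.

*Proof:* Replacing $H$ by its complement and $(U,V)$ by $(U+V,-V)$ if necessary, we may assume $H=\{w:a^Tw\le c\}$. Put $p=ca/\|a\|^2$ and $y=w-p$, and let $\lambda$ be large. We perform five operations.

1. Shift by $-p$, using Lemma 1. The weight is now $y$.
2. Present $\lambda a$. It fires exactly if $w\in H$. All resulting weights have positive inner product with $a$.
3. Shift by $-\lambda a/2$, using Lemma 1. The weight is $y+\lambda a/2$ if $w\in H$, and $y-\lambda a/2$ otherwise.
4. Present $V-\lambda a$. Its score is $-\lambda^2\|a\|^2/2+\mathcal O(\lambda)$ in the first case and $+\lambda^2\|a\|^2/2+\mathcal O(\lambda)$ in the second. The weight becomes $y+\mathbf 1_H(w)V-\lambda a/2$, which has positive inner product with $-a$.
5. Shift by $p+U+\lambda a/2$, using Lemma 1. ■

**Theorem 1:** Let $D\ge1$ and let $F$ be a piecewise translation of $Q\subseteq[0,1]^D$. There is a finite list of patterns in $\mathbb R^D$, with entries in the field generated by the parameters of $F$, such that

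i) one epoch maps every $w\in Q$ to $F(w)$;

ii) for every initial vector in $\mathbb R^D$, the weight lies in $[0,1]^D$ at the end of all sufficiently late epochs.

*Proof:* Choose an integer vector $q$ with $q_1>0$ which is perpendicular to none of the test normals. After scaling it, we have
$$\|q\|>2\sqrt D\qquad\text{and}\qquad |a^Tq|>\|a\|\sqrt D+|c|\quad\text{for every test }(a,c). \tag{1}$$

We traverse the tree depth first, keeping a stack of nodes at the levels $1,2,\dots$. The invariant is as follows. If the path of an input $x\in Q$ passes through the node at level $\ell$, its current weight is $x+\ell q$. If its leaf has already been processed, its current weight is $F(x)$, which we call level $0$. All these weights have nonnegative first coordinate, so Lemma 2 is available throughout. A shift by $q$ establishes the invariant with the root at level $1$.

Suppose the top node, at level $\ell$, carries the test $(a,c)$. On the weights at level $\ell$, the function $a^T(w-\ell q)-c$ equals $a^Tx-c$. On all lower levels it has the strict sign of $-a^Tq$, by (1). Hence one of the two half-spaces
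$$\{a^T(w-\ell q)\le c\},\qquad\{a^T(w-\ell q)>c\}$$
contains no weight of a lower level. We translate this half-space by $q$, using Lemma 2. The node is replaced by its two children, at the levels $\ell$ and $\ell+1$.

Suppose the top node is a leaf with vector $v$. By (1), the half-space $\{q^Tw\ge(\ell-\frac12)\|q\|^2\}$ contains level $\ell$ and no lower level. We translate it by $v-\ell q$ and remove the leaf from the stack.

When the stack is empty, every $x$ has become $F(x)$. For a tree with $n$ nodes we have used $8n+2$ patterns, which we call the *main list*.

For ii), let $L$ be the sum of the maximum norms of these patterns, and choose an integer $K\ge0$ with $2^K>L$. For each unit vector $e_i$ and for $s=2^K,2^{K-1},\dots,1$, append the pair $-se_i,\ se_i$. This pair acts on $\xi=w_i$ by
$$\xi\mapsto\begin{cases}\xi+s,&\xi<0,\\ \xi,&0\le\xi\le s,\\ \xi-s,&\xi>s.\end{cases}$$
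It fixes $[0,1]$ pointwise, so i) is preserved. It maps $[-s,2s]$ into $[0,s]$, and otherwise reduces $|\xi|$ by $s$.

The appended patterns therefore either bring $\xi$ into $[0,1]$ or reduce $|\xi|$ by at least $2^K$. Since the main list changes $\xi$ by at most $L<2^K$, the first case occurs after finitely many epochs. From then on it occurs in every epoch, because $[-L,1+L]\subseteq[-2^K,2^{K+1}]$. ■

*Remark 1:* For rational $F$ and fixed $D$, the main list is computable in polynomial time. Indeed, Lemma 2 is only applied within the ball of radius $\sqrt D+(n+1)\|q\|$, so integers $\lambda,\mu$ of polynomial bit length suffice.

The proofs also show where a score can be zero. Suppose $F(x)_1>0$ and no test on the path of $x$ holds with equality. Then only the first pattern of the main list can have score zero, and only if $x_1=0$.

*Remark 2:* The main list can also be built for the update condition $w^Tz\le1$, that is, for subgradient descent with unit step on the hinge loss. In Lemma 2 one takes $p=(c-1/\lambda)a/\|a\|^2$.

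The following lemma transfers statements about epochs to the averaged weight.

**Lemma 3:** Let $0\notin F(Q)$ and $\eta>0$. There is a list realizing $F$ such that, for every initial vector $x\in Q$ and all large $t$,
$$\Big\|\bar w_t-\frac1k\sum_{j=1}^kF^j(x)\Big\|<\eta ,$$
where $k$ is the number of epochs completed at time $t$.

*Proof:* Append $m$ copies of $(1,\dots,1)^T$ to the main list. They never fire, since $F^j(x)$ is a nonzero point of the cube. All weights are bounded independently of $m$, and in epoch $j$ at least the fraction $m/(m+8n+2)$ of them equal $F^j(x)$. Take $m$ large. ■

### B. Computing with two weights

A *counter machine* has finitely many nonnegative integer counters and a finite list of instructions. An *increment* increases a counter and jumps to an instruction $k'$. A *decrement* decreases a counter and jumps to $k'$ if the counter is positive, and jumps to $k''$ otherwise. There is one halting instruction, which repeats forever.

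We use two results of Minsky [18]. It is undecidable whether a given two-counter machine halts when started with zero counters. Further, there is a fixed two-counter machine which simulates any Turing machine on any input, from computable initial counter values, and halts exactly if that machine does.

Let $\gamma=\sqrt2-1$. We represent a counter value $n$ by the *register* $\xi=n\gamma \bmod 1\in[0,1)$. Since $\gamma$ is irrational, $n=0$ is equivalent to $\xi\le0$. Adding or subtracting $\gamma$ modulo $1$ takes one linear test and one translation.

Consider a program with $d\ge2$ registers and finitely many states, some of which are *marked*. We give state $k$ a box $P_k+\varepsilon[0,1)^d\subset(0,1)^d$ from the grid of mesh $\varepsilon$, where $1/\varepsilon$ is a large integer. The projections of the boxes onto the first axis are chosen to have disjoint closures, and the boxes are placed so that
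$$w_1-w_2\in[\tfrac12,\tfrac34]\ \text{ on marked boxes},\qquad w_1-w_2\in[-\tfrac34,-\tfrac12]\ \text{ on the others}. \tag{2}$$
State $k$ with registers $\xi$ is represented by $P_k+\varepsilon\xi$. Tests on $w_1$ identify the state, and a change of state is a translation. One step of the program is therefore a piecewise translation $F$ over $\mathbb Q(\sqrt2)$. We add the point $0$ to its domain and let $F(0)$ be the initial configuration.

We also need a particular machine, the *oscillator*. It sets counter 1 to one and then works in phases. In each phase it empties one counter, incrementing the other four times per decrement, and then the counters exchange roles. The phases which empty counter 2 are marked. Phase $i=0,1,\dots$ takes $5\cdot4^i+1$ steps. Summing the geometric series shows that the fraction of marked steps tends to
$$\tfrac45\ \text{ at the ends of marked phases},\qquad \tfrac15\ \text{ at the ends of the other phases}. \tag{3}$$

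Let $x^\circ=(1,-1)^T$. We say that the perceptron *accepts* if $w^Tx^\circ>0$ at the end of all late epochs and $\bar w_t^Tx^\circ>0$ for all large $t$. It *rejects* if the same holds with both inequalities reversed.

**Theorem 2:** For lists of patterns in $\mathbb Z[\sqrt2]^2$ the following holds.

i) There is a fixed list, and a computable encoding of Turing machines and their inputs as initial weights, such that the perceptron accepts if the machine halts and rejects otherwise.

ii) Given a list for which the perceptron started at $0$ either accepts or rejects, it is undecidable which is the case.

iii) There is a list for which, starting at $0$, the averaged perceptron changes its classification of $x^\circ$ infinitely often, and $\bar w_t$ does not converge.

*Proof:* Represent a two-counter machine as above, mark only its halting instruction, and apply Lemma 3 with $\eta=1/10$. Each epoch executes one instruction. By (2), the perceptron accepts if the machine halts and rejects otherwise. Minsky's two results give i) and ii).

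For iii), use the oscillator. By (2) and (3), the mean of $w_1-w_2$ over the epoch ends has upper limit at least $\frac45\cdot\frac12-\frac15\cdot\frac34=\frac14$ and lower limit at most $-\frac14$. Passing to $\bar w_t$ changes these values by at most $\sqrt2\,\eta<\frac14$. ■

For divergence alone, one weight is enough.

**Theorem 3:** There is a finite list of real numbers for which the averaged weight of the one-dimensional perceptron, started at $0$, does not converge.

*Proof:* Keane [19] constructed an exchange $T$ of four half-open subintervals of $[0,1)$ which has dense forward orbits and two distinct ergodic invariant probability measures. Call them $\mu$ and $\nu$. Choose an interval $J=[j_0,j_1)$ and numbers $\alpha,\beta$ with $\mu(J)<\alpha<\beta<\nu(J)$. Let $A_n(\xi)$ be the fraction of the first $n$ iterates of $\xi$ which lie in $J$.

By the ergodic theorem there is a point with $A_n\to\mu(J)$, and the same limit holds along its dense orbit. Each $A_n$ is constant on a right neighborhood of every point. Hence, for each $n_0$, the set of $\xi$ with $A_n(\xi)<\alpha$ for some $n>n_0$ contains a dense open set. The same holds for $A_n(\xi)>\beta$. Baire's theorem gives a point $\xi_0$ with $\liminf A_n(\xi_0)\le\alpha$ and $\limsup A_n(\xi_0)\ge\beta$.

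Put $\phi(\xi)=\frac14+\varepsilon\xi+\frac12\mathbf 1_J(\xi)$ with $\varepsilon=(\beta-\alpha)/8$. Then $F=\phi\circ T\circ\phi^{-1}$, extended by $F(0)=\phi(\xi_0)$, is a piecewise translation. The upper and lower limits of the means of the orbit of $0$ differ by at least $3\varepsilon$. Apply Lemma 3 with $\eta=\varepsilon$. ■

### C. Arbitrary initial weights

The zero test above relies on an exact initial vector and on ties. Both can be avoided by replacing the point $0$ by a small window whose length is itself a register.

**Theorem 4:** From a two-counter machine one can compute a list in $\mathbb Z[\sqrt2]^4$ with the following property. For *every* initial vector in $\mathbb R^4$, the inequality $w_1>w_2$ holds at the end of infinitely many epochs if and only if the machine halts from zero counters.

*Proof:* We use four registers $\xi_1,\xi_2,\xi_3,\delta$. To *advance* a register means to add $\gamma$ modulo $1$. Call $\xi_j$ *empty* if $\xi_j<\delta$, which is a linear test. The program repeats the following round.

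a) Advance $\delta$.

b) Advance each of $\xi_1,\xi_2,\xi_3$ until it is empty.

c) Run the machine from its first instruction on $\xi_1,\xi_2$, with emptiness as the zero test, and advance $\xi_3$ after each instruction. If any advance makes its register empty, abort the round. If the machine halts, pass through a marked state and end the round.

Whenever $\delta=0$ outside a), the program goes to a). Every grid cell which is not a box is translated onto the box of a). This defines $F$ on the whole cube. By Theorem 1, every trajectory of the perceptron eventually follows the program, from some state and some register values.

Since the orbits of the rotation by $\gamma$ are dense, b) terminates, and $\xi_3$ eventually ends c). So every round ends, including an incomplete first one.

In a complete round, a counter value $n$ is represented by $n$ advances from an empty position, none of which has led to an empty position. The simulation is therefore correct until the round ends. If the machine does not halt, no complete round reaches the marked state.

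Suppose it halts after $T$ instructions. No abort occurs in a round with
$$0<\delta<\min_{1\le n\le T+1}\operatorname{dist}(n\gamma,\mathbb Z).$$
By density, there are infinitely many such rounds. Equation (2) concludes the proof. ■

All initial vectors outside countably many hyperplanes never produce a zero score. For these, Theorem 4 also holds with the update condition $w^Tz<0$.

### D. Separable data

On separable data the perceptron stops, and linear programming finds a separating vector in polynomial time. The particular vector which the perceptron finds is nevertheless hard to predict.

**Theorem 5:** Given a linearly separable list in $\mathbb Z^5$, written in binary, it is PSPACE-complete to decide whether the perceptron started at $0$ stops with $w_5>0$.

*Proof:* There is a separating vector of polynomial bit length. The bound of [2] on the number of updates is therefore at most exponential, and the run needs polynomial space.

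For hardness, consider a deterministic machine which uses $n$ binary tape cells and halts within exponentially many steps. We keep its state and head position $i$ in the finite control. The tape is the integer $\xi_1=\sum_{j<n}b_j2^j$, and $\xi_2=0$.

To perform a step, go through $j=n-1,\dots,i+1$ and move $2^j$ from $\xi_1$ to $\xi_2$ whenever $\xi_1>2^j-\frac12$. Now $b_i=1$ exactly if $\xi_1>2^i-\frac12$. Rewrite this bit, and move the higher bits back by the same tests on $\xi_2$.

Representing configurations by $P_k+\varepsilon2^{-n}\xi$ gives a rational piecewise translation of the plane of polynomial size. Instead of (2), we place the accepting box in $w_1>2w_2$, the rejecting box in $w_2>2w_1$, and all other boxes strictly between these cones. The tests which identify the state are placed strictly between the boxes, and between them and $0$. By Remark 1, no score in the main list is zero, except at the very first presentation.

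Replace each pattern $z$ of the main list by $(z,\sigma,0,0)$, and append
$$(-1,\,2,\,\sigma,\,H,\,1)\qquad\text{and}\qquad(2,\,-1,\,\sigma,\,H,\,-1),$$
where $\sigma>0$. The vector $e_3$ separates this list.

Let $m$ be a common denominator of the planar data, so that nonzero planar scores have absolute value at least $m^{-2}$. Let $T$ be an exponential bound on the number of presentations up to the end of the halting epoch. Choose $\sigma$ with $T\sigma^2<m^{-2}$. Then the third coordinate changes no decision during the simulation. When the machine halts, the corresponding appended pattern fires and sets $w_4=H$ and $w_5=\pm1$.

It remains to show that neither appended pattern fires afterwards. Let $\hat w$ consist of the first three weights, and let $\rho$ bound the norms of the first three coordinates of all patterns. Before a second such firing, every update has had a nonpositive score on these coordinates. After $k$ updates, therefore,
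$$k\sigma\le\|\hat w\|\le\rho\sqrt k,\qquad\text{and hence}\qquad\|\hat w\|\le\rho^2/\sigma .$$
Both appended patterns then have score at least $H^2-1-\rho^3/\sigma$. This is positive for an integer $H$ of polynomial bit length. So the sign of the final $w_5$ is the answer of the machine. ■

## III. The DoubleMinOver Algorithm

DoubleMinOver [8] starts at $w_0=0$. In each step it adds the positive pattern with the smallest value of $w^Tx$ and subtracts the negative pattern with the largest value. We use separable training sets of the form
$$\mathcal X^+=\{(s,1):s\in\mathcal S\},\qquad\mathcal X^-=\{(0,-1)\}. \tag{4}$$
If $0\in\operatorname{conv}\mathcal S$, the maximum margin normal is the last unit vector, and every pattern lies on the margin. We have $w_t=(u_t,2t)$ with
$$u_{t+1}=u_t+\arg\min_{s\in\mathcal S}u_t^Ts,\qquad u_0=0. \tag{5}$$
Ties are resolved in favor of the lowest index. Equation (5) is MinOver on $\mathcal S$. It is also herding with the features $-s$ and target moment zero.

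### A. On the dynamics of DoubleMinOver

There is now no order of presentation which could serve as a program counter. We encode the current node of the decision tree in the direction of $u_t$. By adding tests which hold on the whole cube, we may assume that all leaves have the same depth $h\ge1$.

**Theorem 6:** Let $F$ be a piecewise translation of $Q\subseteq[0,1]^d$, $d\ge2$, and let $x_0\in Q$. There are a finite list $\mathcal S\subset\mathbb R^{d+1}$ with $0\in\operatorname{conv}\mathcal S$ and a vector $U$ such that
$$u_{1+4hk}=U+\big(F^k(x_0),0\big)\qquad\text{for all }k\ge0 .$$
Each leaf has its own pattern, which is selected once for each use of the leaf. All entries lie in the field generated by $x_0$ and the parameters of $F$.

*Proof:* We identify $\mathbb R^d$ with $\mathbb R^d\times\{0\}$. For $b\in\mathbb R^d$, let
$$\pi(b)=\frac{(2b,\ \|b\|^2-1)}{\|b\|^2+1},$$
which is a unit vector. For an inner node $\nu$ with test $(a,c)$, choose $b\ne0$ perpendicular to $a$ and positive integers $k,l$, and put
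$$\omega_\nu=\pi(kb),\qquad\omega_\nu^\pm=\pi(\pm la),\qquad p_\nu=ca/\|a\|^2 .$$
Then $a^T\omega_\nu=0$, and $\omega_\nu^+-\omega_\nu^-$ is a positive multiple of $a$. Taking the integers large, one after another, we make all these unit vectors distinct, with positive last coordinates. Let $\Omega$ consist of them and their negatives, and put
$$\kappa=\min\{1+\omega^T\theta:\ \omega\in\Omega,\ \theta\in\Omega\cup\{0\},\ \theta\ne-\omega\}>0 .$$
Fix an integer $r>2\sqrt d/\kappa$, and let $\Lambda$ be a large integer.

The first pattern is $r\omega_{\rm root}+x_0$. Each inner node $\nu$ contributes the seven patterns
$$\begin{aligned}
A_\nu&=-(\Lambda+r)\omega_\nu-p_\nu, & B_\nu^\pm&=\Lambda\omega_\nu+p_\nu+r\omega_\nu^\pm,\\
C_\nu^\pm&=-(\Lambda+r)\omega_\nu^\pm, & E_\nu^\pm&=\Lambda\omega_\nu^\pm+g_\nu^\pm ,
\end{aligned}$$
where $B_\nu^+$ is listed before $B_\nu^-$. The sign $+$ refers to the child reached if $a^Tx\le c$, and the sign $-$ to the other child. If this child is an inner node $\nu'$, then $g_\nu^\pm=r\omega_{\nu'}$. If it is a leaf with vector $v$, then $g_\nu^\pm=r\omega_{\rm root}+v$.

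Every pattern has the form $s=\Lambda\theta+\mathcal O(1)$ with $\theta\in\Omega\cup\{0\}$, where the constants do not depend on $\Lambda$. Only $B_\nu^+$ and $B_\nu^-$ share their $\theta$. For large $\Lambda$ we obtain two selection rules.

- If $u=r\omega+x$ with $x\in Q$, then $u^Ts=\Lambda u^T\theta+\mathcal O(1)$. For $\theta\ne-\omega$ we have $u^T(\theta+\omega)\ge r\kappa-2\sqrt d>0$. So the selected pattern has $\theta=-\omega$.
- If $u=-\Lambda\omega+\mathcal O(1)$, then $u^Ts=-\Lambda^2\omega^T\theta+\mathcal O(\Lambda)$. So the selected pattern has $\theta=\omega$.

Now let $u=r\omega_\nu+x$. The first rule selects $A_\nu$ and leads to $u=-\Lambda\omega_\nu+x-p_\nu$. The second rule selects one of $B_\nu^\pm$. Since $u^T(B_\nu^+-B_\nu^-)$ is a positive multiple of $a^Tx-c$, the sign agrees with the outcome of the test, also in case of equality.

We arrive at $r\omega_\nu^\pm+x$. The two rules then select $C_\nu^\pm$ and $E_\nu^\pm$, which gives $g_\nu^\pm+x$. Four steps thus execute one test, and $4h$ steps take $r\omega_{\rm root}+x$ to $r\omega_{\rm root}+F(x)$.

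At $u_0=0$ the first pattern is selected, so the formula holds with $U=r\omega_{\rm root}$. Finally, $u_t$ is bounded and $u_t/t\in\operatorname{conv}\mathcal S$, which gives $0\in\operatorname{conv}\mathcal S$. ■

### B. On the convergence of the coefficients

**Theorem 7:** For DoubleMinOver on separable data in $\mathbb Z[\sqrt2]^D$, with ties resolved by index, the following holds.

i) For $D=4$, it is undecidable whether a given pattern is ever selected.

ii) For $D=4$, there is a training set for which some $n_i/\|w_t\|$ does not converge.

iii) For $D=6$, it is undecidable whether all $n_i/\|w_t\|$ converge.

*Proof:* We apply Theorem 6 and (4) to the maps of Section II-B. The construction is effective. For i), take the pattern of the leaf reached from the halting box.

For ii), take the oscillator. By (3), the sum of $n_i/t$ over the leaves of marked boxes has the limit points $\frac1{5h}$ and $\frac1{20h}$. Since $\|w_t\|/t$ has a positive limit, the claim follows.

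For iii), take a four-counter machine which alternates between instructions of a given two-counter machine and of the oscillator, and which halts when the former does. Its states inherit the marks of the oscillator. If it halts, the selections become periodic and all coefficients converge. Otherwise the argument for ii) applies. ■

By (5), part ii) also shows that the empirical distribution of herding on a finite state space with three features need not converge.

## IV. DoubleMaxMinOver

For integer $\mathcal S$, a bounded trajectory of (5) is eventually periodic, so the constructions above need irrational numbers. Forgetting removes this need. The coefficients $n_i$ can now be increased and decreased, and the algorithm tests them for zero when it decides which patterns may be forgotten.

On a training set (4), DoubleMaxMinOver [8] takes the following form, with the stored set $\mathcal V=\{i:n_i>0\}$.

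**Algorithm 2** One step of DoubleMaxMinOver on (4). In the very first step, both indices are that of the first pattern.

```
u ← Σ_i n_i s_i
i_min ← index minimizing uᵀs_i over all i
i_max ← index maximizing uᵀs_i over i with n_i > 0
n[i_min] ← n[i_min] + 2
n[i_max] ← n[i_max] − 1
```

**Theorem 8:** From a two-counter machine, started with zero counters, one can compute a training set (4) with the following properties. Its entries are integers of absolute value at most $10$, its dimension is linear in the number of instructions, and all patterns lie on the margin. After $3+6k$ steps of DoubleMaxMinOver, the coefficients of two designated patterns equal the counters after $k$ instructions. A third designated pattern is stored at some time if and only if the machine halts. No tie occurs after the first step.

*Proof:* We build a directed graph whose edges carry vector labels. The labels are formed from orthonormal vectors $f$ and $r_k$, with one $r_k$ for each instruction. In the table, $k$ is an instruction which acts on counter $j$.

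| Edge | Label |
|---|---|
| $o\to o'$ and $o'\to I_1$ | $0$ |
| $I_k\to P_j$ | $r_k-3f$ for an increment, $r_k+f$ for a decrement |
| two edges $a_j,b_j:P_j\to Q_j$ | $0$ and $2f$ |
| $Q_j\to R_j$ | $0$ |
| $R_j\to T_k$ | $-r_k$ |
| $T_k\to T_k^+$ and $T_k^+\to I_{k'}$ | $f$ and $0$ |
| $T_k\to T_k^-$ and $T_k^-\to I_{k''}$ (decrements only) | $-f$ and $0$ |

To the node of the halting instruction we attach a directed triangle with zero labels. The graph has no cycles of length one or two, and $a_j,b_j$ are its only parallel edges.

Give each node $p$ a further coordinate $e_p$. An edge $p\to q$ with label $g$ becomes the pattern $10(e_q-e_p)+g$. We put one additional pattern $e_o$ at the head of the list. The patterns of the triangle sum to zero, so $0\in\operatorname{conv}\mathcal S$.

The first step stores $e_o$. The second step adds the edge $o\to o'$ twice and forgets $e_o$. We claim that from then on
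$$u=10\,(2e_q-e_p-e_o)+y+g, \tag{6}$$
where $p\to q$ is the edge added last, $g$ is its label, and $y$ lies in the span of the labels. Initially this holds with $y=0$.

In all cases listed below, $y+g$ has $f$-coordinate of absolute value at most $6$. It has at most one further nonzero coordinate, of absolute value at most $2$. Labels therefore contribute at most $20$ in absolute value to any score.

By (6), the node coordinates contribute $-200$ to the edges leaving $q$, and at least $-100$ to all other edges. The pattern $e_o$ has score at least $-20$. So the added pattern is an edge leaving $q$.

The node coordinates contribute at least $300$ to the edges from $p$ to $q$, and at most $200$ to all others. Here we use that $o'$ is the only successor of $o$ and is entered only from $o$. Since the edge added last is stored, the subtracted pattern is an edge from $p$ to $q$.

Within these two groups, the inner product of the label with $y+g$ decides. If the added and subtracted edges have the labels $g'$ and $\bar g$, then (6) is preserved, with
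$$y\leftarrow y+g'+g-\bar g .$$

We follow one instruction, starting at $I_k$ with $y=0$.

1. The only edge leads to $P_j$. Now $y=g=r_k-3f$ for an increment, and $y=g=r_k+f$ for a decrement.
2. An increment adds $b_j$ twice and gives $y=r_k-f$. A decrement adds $a_j$ twice and leaves $y=r_k+f$. In both cases $y+g=r_k+f$.
3. The edge to $R_j$ is added. The subtracted edge is $b_j$ if it is stored, and $a_j$ otherwise. An increment has thus raised the coefficient of $b_j$ by one, and a decrement has lowered it by one if it was positive. In these two cases $y=r_k-f$. If a decrement found the coefficient zero, then $y=r_k+f$.
4. The term $r_k$ selects the edge to $T_k$ and is cancelled.
5. If $y=-f$, the edge to $T_k^+$ is selected. If $y=f$, the edge to $T_k^-$ is selected. Either restores $y=0$.
6. The only edge leads to the correct next instruction.

All choices are strict, and $I_1$ is reached after three steps. Hence the coefficient of $b_j$ is counter $j$. The triangle is entered exactly if the machine halts, and afterwards the coefficients of $b_1,b_2$ do not change. ■

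**Corollary 1:** For DoubleMaxMinOver on separable integer data, the stored set can change infinitely often, and the normalized coefficients can diverge. Among the training sets for which the stored set does become constant, the time of its last change has no computable bound.

*Proof:* A machine which alternately increments and decrements counter 1 makes $b_1$ enter and leave $\mathcal V$ forever. For the oscillator, the coefficient of $b_1$ is alternately zero and of order $t$ at the ends of the phases, while $\|w_t\|/t\to2$.

If the machine halts, $\mathcal V$ becomes constant once the triangle has been traversed, and not earlier. A computable bound on this time would decide the halting problem. ■

*Remark 3:* SoftDoubleMaxMinOver [8] adds $n_i/C$ to the scores, and its dual solution is unique for finite $C$. In Theorem 8, however, all decisions after the first are won by at least $1$, and $n_i\le t$. The soft margin algorithm therefore performs the same computation for all $t<C$.

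## V. Conclusions

One epoch of the cyclic perceptron moves the weights by a piecewise translation. We showed that every piecewise translation of a cube arises in this way, in the same dimension. Two weights therefore suffice for universal computation, and one weight for the divergence of the averaged perceptron.

The same dynamics occur in the bounded component $u_t$ which underlies the $\mathcal O(t^{-1})$ convergence of DoubleMinOver. The hyperplane converges while its kernel expansion may carry out an arbitrary computation. With forgetting, this happens already on small integers. Guarantees on the coefficients or on the stored set thus need an assumption such as uniqueness and strict positivity of the dual solution on the margin.

Our training sets satisfy exact linear relations, and we make no claim for randomly perturbed data or a random order of presentation. We also leave open whether the perceptron with one weight and algebraic data is decidable.
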